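# Lower Bounds for Randomized Proximal Decomposition with an Arbitrary Coupling Operator in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many proximal sub-problems must be solved to minimize $f(x)+g(z)$ subject to $Ax=z$ with accuracy $\varepsilon$. Here $A\neq0$ is any fixed bounded operator between real infinite dimensional Hilbert spaces, $f,g$ are closed proper convex functions, and some solution $x^*$ and multiplier have norm at most one. Let $N$ be the least positive integer such that $2^N$ balls of radius $N\varepsilon$ cover the image of the unit ball under $A$.

We prove that every randomized method with success probability $2/3$ needs in the worst case at least order $N/\log(2\min\{N,\operatorname{rank}A\})$ proximal evaluations of $g$, even if it knows $A$ and $f$. The logarithm disappears when the singular values satisfy $s_{2j}\ge\theta s_j$ for a fixed $\theta>0$. A deterministic method with relative errors uses $O(N)$ evaluations.

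We also prove that a linear rate for the objective error and the infeasibility is attainable on all problems with a saddle point if and only if $A$ has finite rank. In infinite rank it is unattainable even when $(\partial f)^{-1}$ and $(\partial g)^{-1}$ are Lipschitz continuous at zero.

## 1. INTRODUCTION

We study the convex program
$$\min\{f(x)+g(z):\ Ax=z\},\tag{P}$$
in which $X,Y$ are real infinite dimensional Hilbert spaces, $f$ and $g$ are closed proper convex functions on $X$ and $Y$, and $A:X\to Y$ is a nonzero bounded linear operator. The saddle points of the Lagrangian $f(x)+g(z)+\langle y,Ax-z\rangle$ are the solutions of
$$-A^*y^*\in\partial f(x^*),\qquad y^*\in\partial g(z^*),\qquad Ax^*=z^*.\tag{S}$$

Rockafellar's proximal method of multipliers [13] solves (S) through sub-problems that couple $x$ and $z$. Chen and Teboulle [3] separated the variables, so that an iteration costs one proximal evaluation of each function. In finite dimension they obtained a linear rate when the operator defining (S) has an inverse that is Lipschitz continuous at zero. Without such a condition, the standard bound for methods of this kind is $O(1/\varepsilon)$ iterations [14].

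The relative errors of Solodov and Svaiter [18] were brought into this decomposition in [17] and in the article [6], which is our starting point. That article asserts a linear rate in infinite dimension when $(\partial f)^{-1}$ and $(\partial g)^{-1}$ are separately Lipschitz continuous at zero. This leads to a basic question: for a given $A$, how fast can any decomposition method be?

To make the question precise, let $p^*$ be the optimal value and put
$$\operatorname{err}(x,z)=\max\{|f(x)+g(z)-p^*|,\ \|Ax-z\|\}.$$
We use the following terms.

- Problem (P) is *normalized* if (S) has a solution with $\|x^*\|\le1$ and $\|y^*\|\le1$.
- A *call* submits $q\in Y$ and $\lambda\ge0$, and receives $z=(I+\lambda\partial g)^{-1}q$ together with $g(z)$ and $\partial g(z)$. For $\lambda=0$ we take $z=q$.
- A *method* is any measurable, adaptive, possibly randomized procedure that knows $A$ and $f$ and learns about $g$ through calls.

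This covers the Chen–Teboulle method and the alternating direction method of multipliers with any step sizes and any memory. No linear span assumption is made.

Let $T_A(\varepsilon)$ be the least $T$ such that some method, using at most $T$ calls, reaches $\operatorname{err}\le\varepsilon$ with probability at least $2/3$ on every normalized problem. Let $N=N_A(\varepsilon)$ be as in the abstract. We prove that, for an absolute constant $c_0>0$ and for every $A$ and $\varepsilon$,
$$\frac{c_0N}{\log(2\min\{N,\operatorname{rank}A\})}-2\ \le\ T_A(\varepsilon)\ \le\ 250N.\tag{1.1}$$
The lower bound, Theorem 2, is the main result. Its logarithm can be removed for regularly decaying singular values and for noncompact operators, with a constant depending on the regularity. For instance, $s_j\asymp j^{-\alpha}$ gives $T_A(\varepsilon)\asymp\varepsilon^{-1/(1+\alpha)}$. We do not settle whether the logarithm can be removed for every $A$.

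Theorem 3 concerns the rate on a single problem. It shows that, for every $A$ of infinite rank, the two Lipschitz conditions of [6] do not guarantee a linear rate for any method.

The closest lower bound is that of Woodworth and Srebro [19]. They proved that randomized methods need order $1/\varepsilon$ proximal evaluations for sums of Lipschitz functions, using dimension of order $\varepsilon^{-3}\log(1/\varepsilon)$. For a fixed $A$, such a construction ties $T$ calls to a singular value of index about $T^3$. The bound (1.1) requires dimension proportional to $T$, and it requires the same dimensions to be reused at many scales. The deterministic results [7, 12] concern a different resource, the number of products with an unknown matrix.

Our conditioning argument is modelled on the treatment of random matrices under matrix–vector queries in [2, 16], and the nesting of hard functions goes back to Nemirovski and Yudin [11]. The new ingredients are an estimate for projections onto a random subspace and a nesting that withstands proximal steps of every length.

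The upper bound is included to show that the lower bound has the right order. It combines the cuts of [1, 4], centers of gravity under a log-concave prior as in [5], and the accuracy certificates of [10]. It counts sub-problems and applications of $A$ and $A^*$, and does not count the auxiliary finite dimensional computations.

## 2. The Main Results

Logarithms have base 2, $P_E$ is the orthogonal projection onto $E$, and $\partial_\eta$ is the $\eta$-subdifferential. The singular values of $A$ are
$$s_j=\sup_{\dim F=j}\ \inf_{x\in F,\ \|x\|=1}\|Ax\|.$$
By the min–max principle, the number of indices with $s_j>r$ is the rank of the spectral projection of $(AA^*)^{1/2}$ for $(r,\infty)$.

For a solution of (S), define the *gap* $\Gamma(z)=g(z)-g(z^*)-\langle y^*,z-z^*\rangle$. The first two relations in (S) give
$$0\le\Gamma(z)\le f(x)+g(z)-p^*+\langle y^*,Ax-z\rangle\le(1+\|y^*\|)\operatorname{err}(x,z).\tag{2.1}$$

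### Algorithm 1

Choose $\varepsilon>0$ and $\sigma\in[0,1)$, and put $\kappa=1-\sigma^2$. For $n=1,2,4,\dots$ run a fresh stage with $\lambda=1/(2n\varepsilon)$ and $\tau^2=\kappa/(4n)$. A stage repeats the following steps for $k=1,\dots,\lceil60n/\kappa\rceil$.

**Step 1.** Let $w_k=(x_k,y_k)$ be the mean of the centered Gaussian measure with covariance $\tau^2I$ on $\operatorname{span}\{v_j:j<k\}$, conditioned on $\langle v_j,w-w_j\rangle\le0$ for all $j<k$. Thus $w_1=0$.

**Step 2.** Find $\tilde x_k,\tilde z_k$, $a_k\in\partial_{\eta_k}f(\tilde x_k)$ and $b_k\in\partial_{\eta_k'}g(\tilde z_k)$ such that
$$\|\lambda(a_k+A^*y_k)+\tilde x_k-x_k\|^2+2\lambda\eta_k\le\sigma^2\|\tilde x_k-x_k\|^2,$$
$$\|\lambda^{-1}(b_k-y_k)+\tilde z_k-Ax_k\|^2+2\lambda^{-1}\eta_k'\le\sigma^2\|\tilde z_k-Ax_k\|^2.$$

**Step 3.** Form the affine function
$$\varphi_k(x,y)=\langle a_k,x-\tilde x_k\rangle+\langle b_k,Ax-\tilde z_k\rangle+\langle y,\tilde z_k-A\tilde x_k\rangle-\eta_k-\eta_k',$$
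and let $v_k$ be its gradient. If some convex combination $\sum_{j\le k}\theta_j\varphi_j$ is at least $-\varepsilon$ on $\Omega=\{\|x\|\le1,\ \|y\|\le2\}$, stop and return $(\hat x,\hat z)=\sum_j\theta_j(\tilde x_j,\tilde z_j)$.

For $\sigma=0$, Step 2 is one proximal evaluation of each function. The algorithm has the following two properties.

**Property 1.** *If (P) is normalized, then $\operatorname{err}(\hat x,\hat z)\le\varepsilon$.*

Indeed, the subgradient inequalities and convexity give, for $\|y\|\le2$,
$$f(\hat x)+g(\hat z)-p^*+\langle y,A\hat x-\hat z\rangle\le-\sum_j\theta_j\varphi_j(x^*,y)\le\varepsilon.$$
Maximize over $y$, and use $f(\hat x)+g(\hat z)-p^*\ge-\|A\hat x-\hat z\|$, which follows from (2.1).

**Property 2.** *For $h=(h_1,h_2)$ put $\mathcal Ah=(Ah_1,A^*h_2)$ and $|h|^2=\|h\|^2+\lambda^2\|\mathcal Ah\|^2$. Then $\varphi_k(w_k)\ge0$ and*
$$|\langle v_k,h\rangle|\le\frac{\varphi_k(w_k)+\varepsilon}{2\tau}\,|h|.$$

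To see this, put $p=x_k-\tilde x_k$, $q=a_k+A^*y_k$, $p'=Ax_k-\tilde z_k$, $q'=b_k-y_k$ and
$$\Delta^2=\|q\|^2+\|p'\|^2+\lambda^{-2}(\|p\|^2+\|q'\|^2).$$
Since $v_k=(q+A^*q',\,Ap-p')$, we have $|\langle v_k,h\rangle|\le\Delta|h|$. Expanding the squares in Step 2 gives
$$\varphi_k(w_k)=\langle p,q\rangle+\langle p',q'\rangle-\eta_k-\eta_k'\ge\kappa\lambda\Delta^2/2.$$
Hence $\varphi_k(w_k)+\varepsilon\ge\Delta\sqrt{2\kappa\lambda\varepsilon}=2\tau\Delta$.

In particular, the algorithm stops if $v_k=0$. Otherwise the new cut leaves a set of positive measure, so Step 1 is well defined.

### Theorem 1

*Algorithm 1 stops after at most $250N_A(\varepsilon)/(1-\sigma^2)$ iterations. In particular, $T_A(\varepsilon)\le250N_A(\varepsilon)$.*

**Proof.** We use three facts about measures in finite dimension.

- A half-space whose boundary contains the mean of a log-concave probability density has measure at most $1-1/e$ [8].
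- Under a centered Gaussian measure, an intersection of symmetric slabs has measure at least the product of their measures [15].
- If $\nu=\mathcal N(0,\tau^2I)$ and $K=-K$, then $\nu(w+K)\ge e^{-\|w\|^2/(2\tau^2)}\nu(K)$. This follows by averaging the density at $w+h$ and $w-h$.

Suppose that a stage with $n\ge N$ performs all its $M=\lceil60n/\kappa\rceil$ iterations without stopping. Let $E=\operatorname{span}\{v_1,\dots,v_M\}$ and let $\nu=\mathcal N(0,\tau^2I)$ on $E$. The mean of $\nu$ conditioned on the first $k-1$ cuts is $w_k$. So the polyhedron $C\subset E$ defined by all $M$ cuts satisfies $\nu(C)\le(1-1/e)^M$.

By the minimax theorem there is $w^\circ\in\Omega$ with $\varphi_k(w^\circ)<-\varepsilon$ for all $k$. Thus $C\supset P_Ew^\circ+K$, where
$$K=\{h\in E:\ |\langle v_k,h\rangle|\le\varphi_k(w_k)+\varepsilon\ \text{ for all }k\}.$$
Since $\|w^\circ\|^2\le5$, we get $\nu(C)\ge e^{-10n/\kappa}\nu(K)$.

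Let $\nu'$ be the Gaussian measure on $E$ with density proportional to $e^{-|h|^2/(2\tau^2)}$. By Property 2, each slab in $K$ has half-width at least two standard deviations under $\nu'$. Hence $\nu'(K)\ge0.95^M$. If $t_j$ are the singular values of $\mathcal A|_E$, comparison of the densities gives
$$\nu(K)\ge0.95^M\prod_j(1+\lambda^2t_j^2)^{-1/2}.$$

Put $r=n\varepsilon$. The image of the unit ball under $A$ is covered by $2^n$ balls of radius $r$. By polar decomposition the same holds for $A^*$. For $\mathcal A$, therefore, $4^n$ balls of radius $\sqrt2r$ suffice. Comparing volumes in the singular directions with $t_j>\sqrt2r$ gives $\prod_j\max\{1,t_j/(\sqrt2r)\}\le4^n$. As $\lambda r=1/2$, it follows that
$$\prod_j(1+\lambda^2t_j^2)^{1/2}\le(3/2)^{M/2}4^n.$$
Together these estimates give
$$e^{M/5}\le\Big(\frac{0.95}{(1-1/e)\sqrt{3/2}}\Big)^M\le4^ne^{10n/\kappa}<e^{12n/\kappa},$$
contrary to $M\ge60n/\kappa$. The last stage thus has $n<2N$, and the total number of iterations is at most $61\cdot4N/\kappa$. ∎

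We now prepare the lower bounds. The first fact says that adaptive projections onto a random subspace discover its intersection with a known subspace only slowly.

**Property 3.** *Let $n\ge8$, and let $V\subset\mathbb R^{2n}$ have dimension $n$. Let $L$ be a uniformly random subspace of dimension $n+2$, and put $P=P_{L^\perp}$ and $U=L\cap V$. Choose $q_1,\dots,q_t$, with $t\le n/2$, each as a function of the earlier vectors $Pq_j$. Then $E=\operatorname{span}\{q_j,Pq_j:j\le t\}$ satisfies, in the Hilbert–Schmidt norm,*
$$\mathbb E\,\|P_UP_E\|_{HS}^2\le12t/n.$$

**Proof.** Let $E_j$ be the span after $j$ steps. It is invariant under $P$, and $P$ is known on it. We may therefore assume that $q=q_{j+1}$ is a unit vector orthogonal to $E_j$. Put $s=n-j$.

Given the history, $L\cap E_j$ and $L^\perp\cap E_j$ have dimension $j$, and $L_j=L\cap E_j^\perp$ is a uniform subspace of dimension $s+2$ in the $2s$-dimensional space $E_j^\perp$. This follows by induction. Almost surely $0<\|Pq\|<1$, and after $Pq$ is observed the conditional law is still invariant under all orthogonal maps that fix $E_{j+1}$ pointwise.

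Almost surely $L^\perp\cap V^\perp=\{0\}$. So the known subspace $V\cap(L^\perp\cap E_j)^\perp$, which contains $U$, has dimension $s$. Using only the history, choose a subspace $F\subset E_j^\perp$ of dimension $s$ that contains its projection onto $E_j^\perp$.

Then $F\cap L_j$ is a uniformly random plane in $F$, and it contains $P_{E_j^\perp}u$ for every $u\in U$. Since $\langle q,u\rangle=\langle q,P_{E_j^\perp}u\rangle$, we obtain $\|P_Uq\|\le\|P_{F\cap L_j}q\|$.

The square of the last norm is dominated by a $\mathrm{Beta}(1,\frac{s-2}2)$ variable, and $\|P_Lq\|^2$ has the law $\mathrm{Beta}(\frac{s+2}2,\frac{s-2}2)$. Thus, conditionally on the history,
$$\mathbb E\|P_Uq\|^4\le\frac8{s(s+2)},\qquad\mathbb E\|P_Lq\|^{-4}=\frac{4(s-1)}s.$$
The space $E_{j+1}$ arises by adding the orthogonal directions $P_Lq$ and $Pq$, and the second is orthogonal to $U$. So $\|P_UP_{E_j}\|_{HS}^2$ increases by $\|P_Uq\|^2/\|P_Lq\|^2$. By the Cauchy–Schwarz inequality, the expected increase is at most $6/s\le12/n$. ∎

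Fix mutually orthogonal finite dimensional subspaces $V_i,W_i\subset Y$ with $\dim V_i=\dim W_i\ge1$. Put $Z_i=V_i\oplus W_i$, and let $V$ and $W$ be the closed sums of the $V_i$ and of the $W_i$.

It is convenient to allow a separate step size on each $Z_i$. A *probe* is a pair $(q,\Lambda)$, where $\Lambda$ is zero or a positive invertible operator that is scalar on each $Z_i$ and on $(V\oplus W)^\perp$. Its answer for a continuous convex function $h$ is $z=(I+\Lambda\partial h)^{-1}q$, together with $h(z)$ and $\partial h(z)$. If two such functions agree near the point returned for one of them, they give the same answer.

Put $B(z)=2\|z\|^2-11$. For $n=\dim V_i$ put
$$\mu=10^{-4}n^{-2},\qquad\rho=\frac1{20\sqrt n},\qquad t(n)=\lceil n/2000\rceil.$$
Fix unit vectors $e\in V_i$ and $e'\in W_i$. A *block* on $Z_i$ is the random quadratic $Q(z)=\frac12\langle z,Hz\rangle-\langle c,z\rangle$ on $Y$ defined as follows.

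- If $n>2000$, then $c=\mu e$, $H=\mu I+P$ on $Z_i$, and $H=I$ on $Z_i^\perp$. Here $P$ is the random projection of Property 3 in $Z_i$.
- If $n\le2000$, then $H=I$ and $c=c_1e+c_2e'$, with $c_1,c_2$ independent and uniform in $[-\frac12,\frac12]$.

In both cases $\mu I\le H\le2I$ and $\|c\|\le1$. Let $\bar z$ minimize $Q$ on $V$, and put $\bar y=\nabla Q(\bar z)$. In the first case, with $J=P_{V_i}P|_{V_i}$,
$$\bar z=\mu(\mu I+J)^{-1}e,\qquad\bar y=P_{W_i}P\bar z.$$
In the second case $\bar z=c_1e$ and $\bar y=-c_2e'$. So $\bar z\in V_i$ and $\bar y\in W_i$, and both have norm at most one. We say that a probe *hits* if the point returned for $Q$ is at distance less than $\rho$ from $\bar z$.

**Property 4.** *A procedure making at most $t(n)$ adaptive probes, answered for $Q$ or for $\max\{B,Q\}$, hits with probability at most $1/5$. If $n>2000$, then also $\mathbb E\|\bar z\|^2\le3/n$ and $\mathbb E\|\bar y\|^2\le\mu^2n$.*

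**Proof.** We may fix the procedure's own random choices.

If $n\le2000$ there is one probe. The $Z_i$-component of the point $z$ returned for $Q$ is $\beta c+(1-\beta)P_{Z_i}q$, where $\beta\in[0,1]$ and $q$ do not depend on $c$. Two coordinates of $z-\bar z$ are $(\beta-1)c_1$ and $\beta c_2$ plus constants. One of these slopes has modulus at least $1/2$, so a hit has probability at most $4\rho\le1/5$.

Let $n>2000$. The $Z_i$-component $z_i$ of a returned point solves
$$z_i+\alpha\big[\vartheta(Hz_i-c)+4(1-\vartheta)z_i\big]=P_{Z_i}q$$
for some $\alpha\ge0$ and $\vartheta\in[0,1]$. So $z_i$ lies in every $P$-invariant subspace $E\subset Z_i$ containing $e$ and $P_{Z_i}q$. The whole answer is determined by $P|_E$, because this determines $Q$ and $\nabla Q$ on $E\oplus Z_i^\perp$.

All the probes can thus be simulated by $t(n)+1\le3n/2000$ applications of $P$. For the resulting space $E$, a hit requires $\operatorname{dist}(\bar z,E)<\rho$. Here $U=\ker J$, and Property 3 gives
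$$\Pr\{\|P_UP_E\|>1/2\}\le48\cdot3/2000<1/10.$$

Realize $L^\perp$ as the row space of $(G_1,G_2)$, where $G_1,G_2$ are independent standard Gaussian $(n-2)\times n$ matrices. The pseudoinverse of $J$ satisfies
$$\operatorname{tr}J^+=\operatorname{tr}\big[(G_1G_1^{\mathsf T})^{-1}(G_1G_1^{\mathsf T}+G_2G_2^{\mathsf T})\big].$$
A standard Gaussian $k\times n$ matrix $G$ with $n>k+1$ has $\mathbb E(GG^{\mathsf T})^{-1}=I/(n-k-1)$ [9]. Hence $\mathbb E\operatorname{tr}J^+=(n-2)(n+1)\le n^2$.

By rotation invariance in $V_i$, the variable $b=\langle e,J^+e\rangle$ has mean at most $n$, and $a=\|P_Ue\|^2$ has the law $\mathrm{Beta}(1,\frac{n-2}2)$. Diagonalizing $J$ shows that $\bar z-P_Ue\perp U$ and
$$\|\bar z-P_Ue\|^2\le\mu b/4,\qquad\|\bar y\|^2\le\langle\bar z,J\bar z\rangle\le\mu^2b.$$
Since $\mathbb Ea=2/n$, the two moment bounds follow.

Finally, $\Pr\{a<1/(20n)\}\le1/40$ and $\Pr\{b>20n\}\le1/20$. The three exceptional events have total probability less than $1/5$. Outside them $\|\bar z-P_Ue\|\le\sqrt a/10$, and
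$$\operatorname{dist}(\bar z,E)\ge\Big(\frac{\sqrt3}2-\frac1{10}\Big)\sqrt a>\rho.\qquad∎$$

Next we place one hard function inside another. Call a finite convex function $h$ on $Y$ *admissible* if $h\ge B$, with equality for $\|z\|\ge4$. By convexity, $h\le21$ on the ball of radius 4. So $h$ is continuous and $h(z)\le2\|z\|^2+21$.

Given a block and $0<\gamma\le10^{-5}n^{-2}$, define
$$G(z)=Q(\bar z)+\langle\bar y,z-\bar z\rangle+20\gamma^2+\gamma^3h\Big(\frac{z-\bar z}\gamma\Big),\qquad\Phi h=\max\{B,Q,G\}.$$

**Property 5.** *Let $h$ be admissible.*

*(a) $\Phi h$ is admissible, and it equals $G$ near every point with $\|z-\bar z\|\le4\gamma$.*

*(b) A probe that does not hit has the same answer for $\Phi h$ and for $\max\{B,Q\}$.*

*(c) If $Q$ is known, every probe for $\Phi h$ can be answered from one probe for $h$.*

**Proof.** With $\delta=\|z-\bar z\|$, the bounds on $H$ and $h$ give
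$$19\gamma^2-\delta^2\le G(z)-Q(z)\le21\gamma^2-\mu\delta^2/4.$$
So $G>Q$ for $\delta\le4\gamma$, and $G<Q$ for $\delta\ge\rho$. Also $-\|z\|\le Q(z)\le\|z\|^2+\|z\|$. So $Q>B$ for $\|z\|\le2$, and $Q<B$ for $\|z\|\ge4$. This proves (a).

For (b), let $z$ be returned for $\max\{B,Q\}$. If $\delta<\rho$, this function equals $Q$ near $z$, and the probe hits. Hence $\delta\ge\rho$, and $\Phi h=\max\{B,Q\}$ near $z$.

For (c), the probe $(q,\Lambda)$ for $G$ is equivalent to the probe $\big((q-\bar z-\Lambda\bar y)/\gamma,\ \gamma\Lambda\big)$ for $h$. If the point returned for $G$ has $\delta\le4\gamma$, then (a) gives the answer for $\Phi h$. Otherwise, again by (a), the point returned for $\Phi h$ also has $\delta>4\gamma$. In that region $\Phi h$ equals the known function $\Phi B$, which supplies the answer. ∎

Take a finite or infinite sequence of independent blocks $Q_l$, called *levels*, with sizes $n_l$, parameters $\gamma_l$ and maps $\Phi_l$. Several levels may use the same $Z_i$. Define
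$$h_l=\Phi_lh_{l+1},\qquad z^{(l)}=\bar z_l+\gamma_lz^{(l+1)},\qquad y^{(l)}=\bar y_l+\gamma_l^2y^{(l+1)}.\tag{2.2}$$
A finite sequence is terminated by $(B,0,0)$. For an infinite sequence we take the limit of the truncations. The functions converge uniformly, since two admissible functions differ by at most 32 and $\Phi_l$ contracts differences by the factor $\gamma_l^3$.

The vectors $z^{(l)}\in V$ and $y^{(l)}\in W$ have norm at most 2. By Property 5(a), $y^{(l)}\in\partial h_l(z^{(l)})$ for finite sequences, and this passes to the limit. Let $\Gamma_l$ be the gap of $h_l$ at this pair.

**Property 6.** *Suppose a procedure makes at most $T$ probes for $h_1$ and returns $\hat z$. Consider the first $m$ levels. One can declare some of them failed in such a way that any $j$ given levels all fail with probability at most $5^{-j}$, and*
$$\Gamma_1(\hat z)\le2\prod_{l\le m}\gamma_l^3\quad\Longrightarrow\quad\sum_{l\le m,\ l\text{ not failed}}t(n_l)\le T.$$

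**Proof.** Append the probe $(\hat z,0)$. We simulate the answers while keeping a current level $l$, initially 1, with $Q_1,\dots,Q_{l-1}$ revealed. By Property 5(c), an incoming probe reduces to one probe for $h_l$. We treat it as follows.

1. If level $l$ has already answered $t(n_l)$ probes, reveal $Q_l$ and pass the probe to level $l+1$, which becomes current.
2. Otherwise, if the probe hits, declare level $l$ failed and proceed as in case 1.
3. Otherwise, level $l$ answers it using $\max\{B,Q_l\}$. This is correct by Property 5(b).

The simulation ends when level $m$ is left or the probes are exhausted.

When level $l$ becomes current, $Q_l$ is independent of the past. Up to its first hit, that level runs exactly as in Property 4. Its conditional probability of failure is therefore at most $1/5$, which gives the first assertion.

Put $\zeta_1=\hat z$ and $\zeta_{l+1}=(\zeta_l-\bar z_l)/\gamma_l$. At level $l$ the appended probe is $(\zeta_l,0)$. Since $h_l\ge G_l$ with equality at $z^{(l)}$, we have $\Gamma_l(\zeta_l)\ge\gamma_l^3\Gamma_{l+1}(\zeta_{l+1})$. Moreover,
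$$\Gamma_{m+1}(\zeta)\ge2\|\zeta\|^2-11-21-2(\|\zeta\|+2)\ge4\qquad\text{for }\|\zeta\|\ge5.$$
The assumed bound on the gap thus forces $\|\zeta_{m+1}\|<5$. By backward induction, $\|\zeta_l-\bar z_l\|<5\gamma_l<\rho_l$ for all $l\le m$.

So the appended probe hits at every level, and all $m$ levels are eventually left. Each one that did not fail has answered $t(n_l)$ of the original probes, and no probe is answered by two levels. ∎

### Theorem 2

*Let $N=N_A(\varepsilon)$ and $d=\min\{N,\operatorname{rank}A\}$. There is an absolute constant $c_0>0$ such that*
$$T_A(\varepsilon)\ge\frac{c_0N}{\log(2d)}-2.$$
*If $s_{2j}\ge\theta s_j$ for all $j$, where $0<\theta\le1$, then also*
$$T_A(\varepsilon)\ge\frac{c_0N}{\log(2/\theta)}-2.$$

**Proof.** Write $T=T_A(\varepsilon)$. We may assume $N\ge12$. Put $r=(N-1)\varepsilon/2\ge N\varepsilon/4$, and let $k\le\infty$ be the number of indices with $s_j>r$.

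*A covering estimate.* Suppose $k<\infty$. The image of the unit ball lies within distance $r$ of a $k$-dimensional ellipsoid with semi-axes $s_1,\dots,s_k$. Take a maximal $r$-separated subset of this ellipsoid. The balls of radius $r/2$ about its points have disjoint interiors and lie in the ellipsoid enlarged by $3/2$. So it has at most $\prod_{j\le k}(3s_j/r)$ points, and the balls of radius $2r$ about them cover the image. The minimality of $N$ yields
$$N-1<\sum_{j\le k}\log(3s_j/r).\tag{2.3}$$

In both constructions below, $f$ is the indicator function of a finite dimensional subspace $X_0$ with $AX_0=V$. Then (S) holds whenever $x^*\in X_0$, $z^*=Ax^*$ and $y^*\in W\cap\partial g(z^*)$.

*One level.* Let $n=\min\{k,\lfloor N/120000\rfloor\}$, and suppose $n>2000$. Put $s=30000n\varepsilon$. Since $s_n>s$, there is an $n$-dimensional subspace $X_0$ on which $\|Ax\|\ge s\|x\|$. Build one block with $V=AX_0$, and put
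$$g(z)=\beta Q(z/\tau),\qquad\tau=s\sqrt{n/30},\qquad\beta=\frac s{\mu\sqrt{300}}.$$
Then $z^*=\tau\bar z$ and $y^*=\beta\bar y/\tau$. By Property 4 and Markov's inequality, with probability at least $4/5$ we have $\|z^*\|\le s$ and $\|y^*\|\le1$. In that event (P) is normalized.

If $\|\hat z/\tau-\bar z\|\ge\rho$, then $\Gamma(\hat z)\ge\beta\mu\rho^2/2>2\varepsilon$. By (2.1), the probe $(\hat z/\tau,0)$ therefore hits with probability at least $\frac45\cdot\frac23>\frac15$. Property 4 forces $T+1>t(n)$. Including the trivial case $n\le2000$, we have proved
$$T\ge\frac1{2000}\min\Big\{k,\frac N{120000}\Big\}-2.\tag{2.4}$$

*Regular singular values.* Suppose $s_{2j}\ge\theta s_j$ for all $j$, and $k<\infty$. Since $s_{k+1}\le r$,
$$s_j\le r\,\theta^{-\lceil\log((k+1)/j)\rceil}\quad(j\le k),\qquad\sum_{j\le k}\Big\lceil\log\frac{k+1}j\Big\rceil\le2k.$$
So (2.3) gives $N-1<2k\log(2/\theta)$. The second assertion now follows from (2.4), which also covers $k=\infty$.

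*Many levels.* If $k\ge N/(400\log(2d))$, the first assertion follows from (2.4). Assume the opposite, so that $k\le d$. Put $\gamma=10^{-5}d^{-2}$, and note that $\log\gamma^{-3}\le50\log(2d)$.

Count the pairs of integers $(j,p)$ with $1\le j\le k$, $p\ge2$ and $s_j\ge\varepsilon\gamma^{-3p}$. By (2.3) and $r\ge3\varepsilon$, their number is at least
$$\sum_{j\le k}\Big(\frac{\log(s_j/\varepsilon)}{\log\gamma^{-3}}-2\Big)\ge\frac{N-1}{50\log(2d)}-2k\ge\frac N{100\log(2d)}.\tag{2.5}$$
Let $m+1$ be the largest $p$ that occurs, and put $\beta=\varepsilon\gamma^{-3m}$. For $1\le l\le m$, let $k_l\ge1$ be the number of $j\le k$ with $s_j\ge\beta\gamma^{3(l-2)}$. Then $\sum_lk_l$ is the number of pairs just counted.

Let $V_i$ be spanned by the left singular vectors with indices $2^i\le j<2^{i+1}$. At level $l$, use the largest $i\ge0$ with $2^{i+1}-1\le k_l$, and take $\gamma_l=\gamma$. Retain only the spaces $V_i$ that are used, choose the $W_i$ orthogonal to them, and let $X_0$ be spanned by the corresponding right singular vectors. Since $k_l/4\le n_l\le d$, (2.5) gives
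$$\Sigma:=\sum_{l\le m}t(n_l)\ge\frac N{800000\log(2d)}.$$

Let $l_i$ be the first level using $Z_i$. Let $D$ act on $Z_i$ as multiplication by $\tau_i=2d\beta\gamma^{2(l_i-1)}$, and as the identity on $(V\oplus W)^\perp$. Put
$$g(z)=\beta h_1(D^{-1}z),\qquad z^*=Dz^{(1)},\qquad y^*=\beta D^{-1}y^{(1)}.$$
By (2.2), the $W_i$-component of $y^*$ has norm at most $2\beta\gamma^{2(l_i-1)}/\tau_i=1/d$. The $V_i$-component of $z^*$ has a preimage in $X_0$ of norm at most
$$\frac{2\tau_i\gamma^{l_i-1}}{\beta\gamma^{3(l_i-2)}}=4d\gamma^3\le\frac1d.$$
There are at most $d$ components, so every realization of (P) is normalized.

A call $(q,\lambda)$ for $g$ is the probe $(D^{-1}q,\lambda\beta D^{-2})$ for $h_1$. By (2.1), a successful output satisfies $\Gamma_1(D^{-1}\hat z)\le2\varepsilon/\beta=2\gamma^{3m}$.

If $T\le\Sigma/2$, Property 6 shows that success requires $\sum_{l\text{ failed}}t(n_l)\ge\Sigma/2$. This sum has mean at most $\Sigma/5$, so success has probability at most $2/5<2/3$. Hence $T>\Sigma/2$, which completes the proof. ∎

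Theorems 1 and 2 give the following orders as $\varepsilon\to0$.

- If $A$ is not compact, its singular values are bounded away from zero. Then $T_A(\varepsilon)\asymp1/\varepsilon$.
- If $s_j\asymp j^{-\alpha}$ with $\alpha>0$, volume comparison shows that the covering number at radius $r$ has logarithm of order $r^{-1/\alpha}$. Then $T_A(\varepsilon)\asymp\varepsilon^{-1/(1+\alpha)}$. For the inverse Dirichlet Laplacian on $L^2$ of a smooth bounded plane domain, this is $\varepsilon^{-1/2}$.
- If $A$ has rank $n$, then $N\sim n\log(1/\varepsilon)$. So $T_A(\varepsilon)$ lies between constant multiples of $n\log(1/\varepsilon)/\log(2n)$ and $n\log(1/\varepsilon)$.

In Theorem 2 the hard problem changes with $\varepsilon$. The last theorem treats a single problem, with constants allowed to depend on it. We write $(x_T,z_T)$ for the pair proposed by a method after $T$ calls.

### Theorem 3

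*(a) If $A$ has finite rank, a deterministic method achieves $\limsup_T\operatorname{err}(x_T,z_T)^{1/T}<1$ whenever (S) has a solution.*

*(b) If $A$ has infinite rank, there are a function $f$ and a random function $g$ with the following properties. The system (S) always has a solution, and $(\partial f)^{-1}$ and $(\partial g)^{-1}$ are single valued and Lipschitz continuous near zero. For every method, almost surely,*
$$\limsup_T\operatorname{err}(x_T,z_T)^{1/T}\ge1\qquad\text{and}\qquad\limsup_T\|z_T-z^*\|^{1/T}\ge1$$
*for every solution $(x^*,z^*)$. In particular, each method almost surely fails to converge linearly on some fixed problem of this kind.*

**Proof.** (a) For rank $n$ we have $N_A(\varepsilon)\le1+n\log(1+2\|A\|/\varepsilon)$. For $j=1,2,\dots$ put $R=2^{2^j}$, and apply Algorithm 1 to $R^{-2}f(R\,\cdot)$ and $R^{-2}g(R\,\cdot)$ with $\sigma=0$ and accuracy $R^{-3}$. This run uses $O(2^j)$ calls. For large $j$ the scaled problem is normalized, and the output multiplied by $R$ has error at most $1/R$ in (P). Always proposing the latest such output gives a linear rate.

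(b) In the range of $A$ choose a unit vector $u$ and subspaces $V_i,W_i$ of dimension $i$, for $i\ge1$, all mutually orthogonal. Let $R_i:V_i\to X$ be a linear right inverse of $A$. Use $Z_1,Z_2,\dots$ in turn, taking $m_i$ consecutive levels on $Z_i$ with parameter $10^{-5}i^{-2}$. Choose $m_i$ so large that
$$m_i\ge\max\{i,\ m_1+\dots+m_{i-1}\},\qquad10^{-5m_i}\|R_{i+1}\|\le2^{-i}.$$
The $V_{i+1}$-component of $z^{(1)}$ has norm at most $2\cdot10^{-5m_i}$. Therefore $u+z^{(1)}=Ax^*$ for some $x^*$ whose norm is at most a nonrandom constant $M$.

Define a closed convex cone and two functions by
$$C=\{x:\ Ax\in V+\mathbb Ru,\ \ \|x\|\le M\langle u,Ax\rangle\},$$
$$f(x)=20\langle u,Ax\rangle+\iota_C(x),\qquad g(z)=h_1(z-u)-20\langle u,z\rangle,$$
where $\iota_C$ is the indicator function. We have $x^*\in C$, and $y^*=y^{(1)}-20u$ belongs to $\partial g(Ax^*)$. The function $f+\langle y^*,A\,\cdot\rangle$ vanishes on $C$. So (S) holds.

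Since $f(x)\ge20\|x\|/M$, we have $(\partial f)^{-1}(v)=\{0\}$ for $\|v\|<20/M$. Since $h_1=B$ outside the ball of radius 4, we have $(\partial g)^{-1}(v)=\{6u+v/4\}$ for $\|v\|<4$. Both Lipschitz conditions hold.

Each call for $g$ is equivalent to one probe for $h_1$, and $\Gamma(z)=\Gamma_1(z-u)$. Let $\delta_i$ be the product of the $\gamma_l^3$ over the first $m_1+\dots+m_i$ levels, and put $T_i=\lfloor m_it(i)/3\rfloor$. Then
$$\log(1/\delta_i)\le6m_i\log(10^5i^2),\qquad T_i\ge im_i/6000-1,$$
so $\delta_i^{1/T_i}\to1$.

By Property 6, the inequality $\Gamma(z_{T_i})\le2\delta_i$ requires at least half of the $m_i$ levels on $Z_i$ to fail. This has probability at most $2^{m_i}5^{-m_i/2}$, which is summable in $i$. The Borel–Cantelli lemma gives $\limsup_T\Gamma(z_T)^{1/T}\ge1$ almost surely.

The assertion about $\operatorname{err}$ now follows from (2.1). The assertion about distances follows because $\Gamma$ is locally Lipschitz continuous and, by (2.1), vanishes at every solution. Finally, Fubini's theorem gives a fixed realization of $g$ for each method. ∎

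Multiplying $f$ and $g$ by a large constant makes the Lipschitz moduli in (b) as small as we wish. Thus a linear rate cannot be deduced from the separate Lipschitz conditions of [6], whatever step sizes are used.

## REFERENCES

[1] A. Alotaibi, P. L. Combettes and N. Shahzad, Solving coupled composite monotone inclusions by successive Fejér approximations of their Kuhn–Tucker set, *SIAM J. Optim.* 24 (2014).

[2] M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth, The gradient complexity of linear regression, *COLT* (2020).

[3] G. Chen and M. Teboulle, A proximal-based decomposition method for convex minimization problems, *Math. Program.* 64 (1994).

[4] J. Eckstein and B. F. Svaiter, A family of projective splitting methods for the sum of two maximal monotone operators, *Math. Program.* 111 (2008).

[5] R. Gilad-Bachrach, A. Navot and N. Tishby, Bayes and Tukey meet at the center point, *COLT* (2004).

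[6] Article on the hybrid approximate extra-gradient proximal point algorithm for separable convex problems, *Journal of International Academic Research for Multidisciplinary* 4, no. 3 (April 2016).

[7] I. Karmarkar, L. O'Carroll and A. Sidford, Solving matrix games with near-optimal matvec complexity, arXiv:2601.02347 (2026).

[8] L. Lovász and S. Vempala, The geometry of logconcave functions and sampling algorithms, *Random Structures Algorithms* 30 (2007).

[9] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*, Wiley (1982).

[10] A. Nemirovski, S. Onn and U. G. Rothblum, Accuracy certificates for computational problems with convex structure, *Math. Oper. Res.* 35 (2010).

[11] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley (1983).

[12] Y. Ouyang and Y. Xu, Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems, *Math. Program.* 185 (2021).

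[13] R. T. Rockafellar, Augmented Lagrangians and applications of the proximal point algorithm in convex programming, *Math. Oper. Res.* 1 (1976).

[14] R. Shefi and M. Teboulle, Rate of convergence analysis of decomposition methods based on the proximal method of multipliers for convex minimization, *SIAM J. Optim.* 24 (2014).

[15] Z. Šidák, Rectangular confidence regions for the means of multivariate normal distributions, *J. Amer. Statist. Assoc.* 62 (1967).

[16] M. Simchowitz, A. El Alaoui and B. Recht, Tight query complexity lower bounds for PCA via finite sample deformed Wigner law, *STOC* (2018).

[17] M. V. Solodov, A class of decomposition methods for convex optimization and monotone variational inclusions via the hybrid inexact proximal point framework, *Optim. Methods Softw.* 19 (2004).

[18] M. V. Solodov and B. F. Svaiter, A hybrid approximate extragradient–proximal point algorithm using the enlargement of a maximal monotone operator, *Set-Valued Anal.* 7 (1999).

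[19] B. Woodworth and N. Srebro, Tight complexity bounds for optimizing composite objectives, *NIPS* (2016), arXiv:1605.08003.
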